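# Connectedness and Contractibility of the Set of ε-Quasi-Weakly Efficient Solutions for Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

In this paper, we study the shape of the set of ε-quasi-weakly efficient solutions of a convex vector optimization problem in $R^n$ whose objectives are lower semicontinuous and have a common domain. Let $\epsilon>0$ and let one objective be bounded below. We prove that this set is arcwise connected, and that it is contractible if the norm is strictly convex and the objectives are continuous relative to their domain. Neither compactness nor strict convexity of the objectives is needed. With at least three variables and two objectives, neither condition for contractibility can be dropped. For every norm that is not strictly convex there is a continuous problem, and for every norm there is a lower semicontinuous problem, for which the set is compact but not simply connected. We also characterize the nonemptiness and compactness of the set.

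*Key Words:* vector optimization; ε-quasi-weakly efficient solution; lower semicontinuity; contractibility; strictly convex norm.

## 1. INTRODUCTION

Once a solution set is known to be nonempty and compact, one would like to know its shape. Deng [7] characterized the nonemptiness and compactness of the set of weakly efficient solutions for finite convex objectives. Huang and Yang [13] obtained such a characterization for extended-valued objectives that are only lower semicontinuous (l.s.c.). For problems without exact solutions, they showed in [13, Sect. 5] how a penalty scheme produces ε-quasi-weakly efficient solutions. The scalar version of this notion goes back to Loridan [15], and Gutiérrez [10] studies the scalarization and limit behavior of quasi efficient solutions.

Much is known about the shape of exact solution sets. The weakly efficient set is connected for continuous quasiconvex objectives on a compact convex set (Warburton [20]), and for convex polynomial data without any boundedness assumption (Hieu [11]). Contractibility has been proved for continuous objectives with a strict form of generalized convexity (Benoist [2], Chen and Han [6]). We know of no corresponding results for ε-quasi-weakly efficient solutions.

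In what follows, $\|\cdot\|$ is an arbitrary norm on $R^n$, $\|\cdot\|_*$ is its dual norm, and $|\cdot|$ is the Euclidean norm. We consider the problem of minimizing $f=(f_1,\dots,f_l)$ under the standing assumption

(H) the functions $f_i:R^n\to R\cup\{+\infty\}$ are l.s.c. and convex and have the same nonempty effective domain $D$.

This is the convex setting of [13], with the constraints included by putting $f=+\infty$ outside the feasible set.

DEFINITION 1.1. Let $\epsilon\ge0$. A point $y\in D$ *ε-dominates* $x\in R^n$ if
$$f_i(y)+\epsilon\|y-x\|<f_i(x),\qquad i=1,\dots,l.$$
The set of points that are not ε-dominated is denoted by $QWE_\epsilon$. Its elements are the *ε-quasi-weakly efficient solutions*.

The sets $QWE_\epsilon$ lie in $D$ and increase with $\epsilon$, and $QWE_0$ is the set of weakly efficient solutions. Put
$$\epsilon_0=\inf\{\epsilon\ge 0: QWE_\epsilon\ne\emptyset\}.$$
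If some $f_i$ is bounded below, as in [13, Sect. 5], then $\epsilon_0=0$. Indeed, for $\epsilon>0$ the function $f_i+\epsilon\|\cdot\|$ has a minimizer, and this minimizer lies in $QWE_\epsilon$.

Can $QWE_\epsilon$ fall into pieces, or have holes? The answer depends on two things that make no difference to the characterizations in [13]: the choice of norm and the discontinuities of $f$. For $\epsilon>\epsilon_0$ we prove the following.

(a) $QWE_\epsilon$ is arcwise connected, and it is simply connected if $n\le2$.

(b) $QWE_\epsilon$ is contractible if the norm is strictly convex and $f$ is continuous relative to $D$.

(c) For $n\ge3$ and $l\ge2$, the property in (b) characterizes strictly convex norms. Every other norm admits a continuous problem for which $QWE_\epsilon$ is not simply connected.

(d) For $n\ge3$ and $l\ge2$, every norm, including the Euclidean one, admits an l.s.c. problem for which $QWE_\epsilon$ is not simply connected.

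Section 2 extends the compactness criterion of [13] to $QWE_\epsilon$. Section 3 proves (a), and shows that a nonempty $QWE_\delta$ can be contracted inside $QWE_\epsilon$ whenever $\delta<\epsilon$. Section 4 proves (b), and Section 5 proves (c) and (d).

We end this section with some terminology and standard facts.

DEFINITION 1.2. A norm is *strictly convex* if its unit sphere contains no nondegenerate segment. A nonempty set is *contractible* if its identity map is homotopic, within the set, to a constant map.

Let $g$ be proper, l.s.c., and convex, with recession function $g^\infty$. Then $g$ has an affine minorant, and
$$\liminf_{\|x\|\to\infty}g(x)/\|x\|=\min_{\|u\|=1}g^\infty(u).$$
The set of minimizers of $g$ is nonempty and compact if and only if this quantity is positive (see [17, Sect. 27; 18, Chap. 3]).

## 2. CHARACTERIZATION OF NONEMPTINESS AND COMPACTNESS

Let $\Delta=\{\lambda\in R^l_+:\sum_i\lambda_i=1\}$. For $\lambda\in\Delta$ and $v\in R^n$, put
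$$g_{\lambda,v}(y)=\langle\lambda,f(y)\rangle-\langle v,y\rangle\quad(y\in D),\qquad g_{\lambda,v}(y)=+\infty\quad(y\notin D).$$
Part (ii) of the next lemma is the subgradient form of the scalarization recalled in [13, Sect. 5].

LEMMA 2.1. (i) *The function $(\lambda,v,y)\mapsto g_{\lambda,v}(y)$ is l.s.c.*

(ii) *$x\in QWE_\epsilon$ if and only if $x$ minimizes $g_{\lambda,v}$ for some $\lambda\in\Delta$ and some $v$ with $\|v\|_*\le\epsilon$.*

(iii) *$QWE_\epsilon$ is closed.*

*Proof.* (i) After subtracting affine minorants, we may assume that each $f_i\ge0$. With the convention $0\cdot\infty=0$, each product $\lambda_if_i(y)$ is l.s.c. in $(\lambda,y)$. The sum of these products is $+\infty$ off $D$, since the domains coincide.

(ii) If $y$ ε-dominates $x$, then $g_{\lambda,v}(y)<g_{\lambda,v}(x)$ for all such $(\lambda,v)$. Conversely, let $x\in QWE_\epsilon$. The open convex set
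$$\{z\in R^l:\ \exists y\in D\text{ with } z_i>f_i(y)+\epsilon\|y-x\|-f_i(x)\ \ \forall i\}$$
does not contain $0$. By separation, $x$ minimizes $g_{\lambda,0}+\epsilon\|\cdot-x\|$ for some $\lambda\in\Delta$. The sum rule gives $v\in\partial g_{\lambda,0}(x)$ with $\|v\|_*\le\epsilon$.

(iii) The points ε-dominated by a fixed $y\in D$ form an open set. ∎

LEMMA 2.2. *Let $Z$ be a metric space, and let $\Phi:Z\times R^n\to R\cup\{+\infty\}$ be l.s.c. with domain $Z\times D$. Suppose that $\Phi(\cdot,y)$ is continuous for each $y\in D$, that $\Phi(\zeta,y)\to+\infty$ as $|y|\to\infty$ locally uniformly in $\zeta$, and that each $\Phi(\zeta,\cdot)$ has a unique minimizer $y(\zeta)$. Then $y(\zeta)$ and the minimum value are continuous in $\zeta$.*

*Proof.* If $\zeta_k\to\zeta$, then
$$\limsup_k\Phi(\zeta_k,y(\zeta_k))\le\lim_k\Phi(\zeta_k,y(\zeta))=\Phi(\zeta,y(\zeta)).$$
Hence $\{y(\zeta_k)\}$ is bounded. By lower semicontinuity, its only cluster point is $y(\zeta)$, and the values converge. ∎

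In each application below, the growth condition holds because $\Phi$ contains a positive multiple of a squared norm and the $f_i$ have affine minorants.

THEOREM 2.1. *Let $\epsilon\ge0$. Then $QWE_\epsilon$ is nonempty and compact if and only if*
$$f_i^\infty(u)>\epsilon\|u\|,\qquad\forall u\ne0,\quad i=1,\dots,l.$$

*Proof.* "Sufficiency." Each $f_i(x)-\epsilon\|x\|$ tends to $+\infty$ with $\|x\|$. Thus a fixed $y\in D$ ε-dominates all points of large norm, and the closed set $QWE_\epsilon$ is bounded. It contains a minimizer of $f_1$.

"Necessity." Let $P=\Delta\times\{v:\|v\|_*\le\epsilon\}$, and let $P_0$ consist of the pairs in $P$ for which $g_{\lambda,v}$ has a minimizer. All these minimizers lie in the compact set $QWE_\epsilon$. By Lemma 2.1, $P_0$ is nonempty and closed.

Let $(\lambda,v)\in P_0$. The minimizers of $g_{\lambda,v}$ form a compact set, so $g_{\lambda,v}\ge\alpha|\cdot|-\beta$ for some $\alpha>0$ and $\beta\in R$. Choose $L$ such that $f_i\ge-L(1+|\cdot|)$ for all $i$. Given $\gamma\in(0,1)$, every $\lambda'\in\Delta$ near $\lambda$ satisfies $\lambda'-(1-\gamma)\lambda\in R^l_+$, and then
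$$g_{\lambda',v'}(y)\ge(1-\gamma)(\alpha|y|-\beta)-\gamma L(1+|y|)-|v'-(1-\gamma)v|\,|y|.$$
For small $\gamma$ and $v'$ near $v$, the right side tends to $+\infty$ with $|y|$. Hence $P_0$ is open in $P$, and so $P_0=P$.

In particular, $f_i-\langle v,\cdot\rangle$ has a nonempty compact set of minimizers whenever $\|v\|_*\le\epsilon$. Thus $f_i^\infty(u)>\langle v,u\rangle$ for $u\neq0$. It remains to choose $v$ with $\langle v,u\rangle=\epsilon\|u\|$. ∎

The case $\epsilon=0$ is [13, Theorem 2.1].

## 3. CONNECTEDNESS FOR LOWER SEMICONTINUOUS OBJECTIVES

In this section, the norm is arbitrary and $f$ satisfies only (H). Given $\delta<\epsilon$, we fix $\kappa>0$ such that
$$|u|\le\kappa\ \Rightarrow\ \|u\|_*\le\epsilon-\delta.\tag{1}$$
We shall use the following optimality condition. If $y$ minimizes $g_{\lambda,v}+\frac\eta2|\cdot-w|^2$, then
$$y\text{ minimizes }g_{\lambda,\,v-\eta(y-w)}.\tag{2}$$

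Our first proof follows a viscosity path in the sense of Attouch [1]. The point is to keep the whole path inside $QWE_\epsilon$.

THEOREM 3.1. *If $\epsilon>\epsilon_0$, then $QWE_\epsilon$ is arcwise connected.*

*Proof.* Fix $\delta<\epsilon$ and $a\in QWE_\delta$. We join an arbitrary $x\in QWE_\epsilon$ to $a$. By Lemma 2.1, $x$ minimizes some $g_{\lambda^0,v^0}$ with $\|v^0\|_*\le\epsilon$, and $a$ minimizes some $g_{\lambda^1,v^1}$ with $\|v^1\|_*\le\delta$. Let $g_0$ and $g_1$ be these two functions minus their minimum values. The set $S$ of minimizers of $g_0$ is a closed convex subset of $QWE_\epsilon$.

Put $h=g_1+\frac\eta2|\cdot-a|^2$, with $\eta>0$ so small that $2\eta h(x)\le\kappa^2$. For $\tau\in(0,1]$, let $y_\tau$ be the unique minimizer of $(1-\tau)g_0+\tau h$ on $D$. By Lemma 2.2, $y_\tau$ is continuous in $\tau$, and $y_1=a$. Moreover,
$$(1-\tau)g_0(y_\tau)+\tau h(y_\tau)\le\tau h(x'),\qquad\forall x'\in S.\tag{3}$$
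Taking $x'=x$, we get $h(y_\tau)\le h(x)$, whence $\eta|y_\tau-a|\le\kappa$. By (2), $y_\tau$ minimizes $g_{\lambda,v}$ with
$$\lambda=(1-\tau)\lambda^0+\tau\lambda^1,\qquad v=(1-\tau)v^0+\tau\big(v^1-\eta(y_\tau-a)\big).$$
By (1), $\|v\|_*\le\epsilon$, so $y_\tau\in QWE_\epsilon$.

As $\tau\to0$, the points $y_\tau$ stay bounded, and (3) gives $g_0(y_\tau)\to0$. By (3) and lower semicontinuity, every cluster point minimizes $h$ over $S$. Since $h$ is strictly convex, $y_\tau$ converges to a point $y_0\in S$. The segment $[x,y_0]$, followed by $\tau\mapsto y_\tau$, is a path in $QWE_\epsilon$ from $x$ to $a$. Finally, a path connected subset of $R^n$ is arcwise connected. ∎

EXAMPLE 3.1. The strict inequality $\epsilon>\epsilon_0$ is needed. On $D=\{(t,y)\in R^2:y\ge1\}$, let
$$F=\max\{t^2,1/y\},\qquad f_1=F+t,\qquad f_2=F-t.$$
Both objectives are bounded below, so $\epsilon_0=0$. For $0<|c|\le1$, the minimizers of $F+ct$ are the points with $t=-c/2$ and $y\ge t^{-2}$, while $F$ has no minimizer. Hence
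$$QWE_0=\{(t,y):0<|t|\le1/2,\ y\ge t^{-2}\}$$
is disconnected. The lack of an explicit example of this kind is noted in [11, Remark 18; 12, Remark 6.1].

The next proof adapts the extension method of Dugundji [8]. Since $QWE_\epsilon$ need not be convex, we average the scalarized problems instead of their solutions.

THEOREM 3.2. *Let $0\le\delta<\epsilon$ and $QWE_\delta\ne\emptyset$. Then there is a continuous map $r:R^n\to QWE_\epsilon$ such that $r(x)=x$ for all $x\in QWE_\delta$. In particular, $QWE_\delta$ can be contracted to a point inside $QWE_\epsilon$.*

*Proof.* Let $K=QWE_\delta$. Take a locally finite partition of unity $\{\chi_j\}$ on $R^n\setminus K$ subordinate to the open Euclidean balls with center $w\notin K$ and radius $\frac12\operatorname{dist}(w,K)$. Let $a_j\in K$ be a point nearest to the center of the ball assigned to $\chi_j$. Then
$$\chi_j(x)>0\ \Rightarrow\ |x-a_j|\le3\operatorname{dist}(x,K).\tag{4}$$
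Each $a_j$ minimizes some $g_{\lambda^j,v^j}$ with $\|v^j\|_*\le\delta$. Put $g_j=g_{\lambda^j,v^j}-g_{\lambda^j,v^j}(a_j)\ge0$. For $x\notin K$, define
$$G_x=\sum_j\chi_j(x)g_j,\qquad m(x)=\min_{y\in D}\Big\{G_x(y)+\tfrac12|y-x|^2\Big\},\qquad\eta(x)=\frac{\kappa^2}{\max\{\kappa^2,2m(x)\}},$$
and let $r(x)$ be the minimizer of $G_x+\frac{\eta(x)}2|\cdot-x|^2$ on $D$. By Lemma 2.2, $m$, $\eta$, and $r$ are continuous on $R^n\setminus K$. Put $r(x)=x$ on $K$.

For $x\notin K$ we have $G_x\ge0$ and $\eta(x)\le1$, so
$$\eta(x)|r(x)-x|^2\le2m(x).\tag{5}$$
Thus $\eta(x)|r(x)-x|\le\kappa$. By (1), (2), and Lemma 2.1, $r(x)\in QWE_\epsilon$.

Now let $x\to a\in K$ with $x\notin K$. By (4), the points $a_j$ with $\chi_j(x)>0$ tend uniformly to $a$. Also,
$$g_j(a)\le\max_i\big(f_i(a)-f_i(a_j)\big)+\delta\|a-a_j\|.$$
The lower semicontinuity of the $f_i$ therefore gives $G_x(a)\to0$, and hence $m(x)\to0$. So $\eta(x)=1$ eventually, and $r(x)\to a$ by (5). Thus $r$ is continuous.

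For a fixed $a\in K$, the map $(x,s)\mapsto r((1-s)x+sa)$ is the required contraction. ∎

PROPOSITION 3.1. *If $n\le2$ and $\epsilon>\epsilon_0$, then $QWE_\epsilon$ is simply connected.*

*Proof.* By Theorem 3.1, we need only consider loops in the case $n=2$. Suppose that $y$ ε-dominates $x$. For $\tau\ge1$ and $x'=y+\tau(x-y)$, convexity gives
$$f_i(x')-f_i(y)\ge\tau\big(f_i(x)-f_i(y)\big)>\epsilon\|x'-y\|.$$
So every point outside $QWE_\epsilon$ lies on a ray that misses $QWE_\epsilon$. Consequently, $QWE_\epsilon$ contains the bounded complementary components of each of its loops. A locally connected plane continuum, together with its bounded complementary components, is a retract of the plane (see [4, Chap. V; 14, Sect. 61]). Hence every loop can be contracted in $QWE_\epsilon$. ∎

## 4. CONTRACTIBILITY FOR STRICTLY CONVEX NORMS

For a single convex function on a Hilbert space, a proximal step does not increase the least norm of a subgradient (see [5]). We use a vector proximal step of the kind studied in [3, 19], but let its center and its reference value move independently.

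Throughout this section, the norm is strictly convex. For $z\in R^l$, put
$$\psi_z(y)=\max_i\big(f_i(y)-z_i\big).$$
For $w\in R^n$ and $\tau>0$, let $Y(w,z,\tau)$ be the minimizer of
$$\psi_z+\frac1{2\tau}\|\cdot-w\|^2.$$
It is unique because $\|\cdot\|^2$ is strictly convex, and $Y$ is continuous by Lemma 2.2. For $x\in D$, let $z(x)\in R^l$ have the components $f_i(x)-f_1(x)$.

LEMMA 4.1. *Let $y=Y(w,z,\tau)$ and $\rho=\|y-w\|/\tau$. Then $y\in QWE_\rho$. Moreover, for every $\gamma\ge0$ and every $a\in QWE_\gamma$,*
$$\tau\rho(\rho-\gamma)\le(\rho+\gamma)\|w-a\|+2\|z-z(a)\|_\infty.\tag{6}$$

*Proof.* By the sum rule, there is $u\in\partial\psi_z(y)$ with $\|u\|_*=\rho$ and $\langle u,w-y\rangle=\tau\rho^2$. If some $y'$ ρ-dominated $y$, we would have $\psi_z(y')<\psi_z(y)-\rho\|y'-y\|$, contrary to the subgradient inequality. Hence $y\in QWE_\rho$.

Since $a\in QWE_\gamma$,
$$\psi_{z(a)}(a)-\psi_{z(a)}(y)=\min_i\big(f_i(a)-f_i(y)\big)\le\gamma\|y-a\|\le\gamma(\tau\rho+\|w-a\|).$$
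Replacing $z(a)$ by $z$ changes the left side by at most $2\|z-z(a)\|_\infty$. On the other hand,
$$\psi_z(a)-\psi_z(y)\ge\langle u,a-y\rangle\ge\tau\rho^2-\rho\|w-a\|.$$
These two estimates give (6). ∎

THEOREM 4.1. *Let the norm be strictly convex and let $\epsilon>\epsilon_0$. If the differences $f_i-f_1$ are continuous relative to $QWE_\epsilon$, then $QWE_\epsilon$ is contractible.*

*Proof.* Let $x\in QWE_\epsilon$. Applying (6) with $w=a=x$, $z=z(x)$, and $\gamma=\epsilon$, we obtain $\rho\le\epsilon$. Thus, for all $\tau>0$,
$$Y(x,z(x),\tau)\in QWE_\epsilon,\qquad\|Y(x,z(x),\tau)-x\|\le\epsilon\tau.\tag{7}$$
Put $Y(x,z(x),0)=x$. By (7) and the continuity of $z(\cdot)$, the map $(x,\tau)\mapsto Y(x,z(x),\tau)$ is continuous on $QWE_\epsilon\times[0,\infty)$.

Now fix $\delta<\epsilon$ and $a\in QWE_\delta$, and define the continuous function
$$T(x)=1+\frac{2\|x-a\|+2\epsilon^{-1}\|z(x)-z(a)\|_\infty}{\epsilon-\delta}.$$
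Let $(w,z)$ lie on the segment from $(x,z(x))$ to $(a,z(a))$, and let $\tau=T(x)$. If $\rho>\epsilon$, then (6) with $\gamma=\delta$, divided by $\rho$, would give
$$T(x)(\epsilon-\delta)\le2\|x-a\|+2\epsilon^{-1}\|z(x)-z(a)\|_\infty,$$
which is false. Hence $\rho\le\epsilon$, and $Y(w,z,T(x))\in QWE_\epsilon$.

The following three homotopies, with $s\in[0,1]$, therefore stay in $QWE_\epsilon$:
$$Y\big(x,z(x),sT(x)\big),$$
$$Y\big((1-s)x+sa,\ (1-s)z(x)+sz(a),\ T(x)\big),$$
$$Y\big(a,z(a),(1-s)T(x)\big).$$
Performed in succession, they join the identity map to the constant map $a$. ∎

COROLLARY 4.1. *Let the norm be strictly convex and let $\epsilon>\epsilon_0$. Then $QWE_\epsilon$ is contractible in each of the following cases:*

(i) *$f$ is continuous relative to $D$;*

(ii) *$f_i=h_i+g$, where the $h_i$ are finite convex functions on $R^n$ and $g$ is proper, l.s.c., and convex;*

(iii) *$l=1$.*

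Thus, with the Euclidean norm, the disconnected solution set of Example 3.1 is the intersection of the contractible sets $QWE_\epsilon$, $\epsilon>0$.

## 5. CHARACTERIZATION OF THE NORMS AND THE ROLE OF CONTINUITY

In this section, $n\ge3$. We construct two problems for which $QWE_1$ contains infinitely many small loops, each surrounding a thin tunnel. The tunnels accumulate on two different segments issuing from the origin, and this prevents the loops from being contracted all at once. The obstruction is modeled on the twin cone of Griffiths [9]; we give a direct proof.

Given linearly independent vectors $u_0,u_1,u_2$, we write $(t,p,q)$ for $tu_0+pu_1+qu_2$. Put
$$\sigma(t,p,q)=(-t,q,p),\qquad t_k=10^{-k},\qquad s_k=4t_k^2\qquad(k\ge1),$$
and consider the rectangles
$$N_k=\{(t,0,q):|t-t_k|<t_k/4,\ |q-s_k|<s_k/2\}.$$
Let $\alpha_k$ be the loop that runs straight from the origin to $(t_k,0,t_k)$, then straight to $(t_k,0,3s_k/2)$, goes once around the boundary of $N_k$, and returns the same way. Let $\Gamma$ be the union of the images of these loops. It is compact, misses every $N_k$, and satisfies
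$$\Gamma\subset\{(t,0,q):0\le t\le1/8,\ t^2\le q\le1/10\}.$$
Finally, for $\theta\in\{0,1\}$, define the segments
$$L_k^\theta=\{((1-\theta p)t_k,\ p,\ (1-\theta p)s_k):0\le p\le1/2\}.$$

LEMMA 5.1. *Fix $\theta\in\{0,1\}$. Suppose that $Q\subset\{(t,p,q):p,q\ge0\}$ contains $\Gamma\cup\sigma\Gamma$ and misses $L_k^\theta\cup\sigma L_k^\theta$ for every $k$. Then $Q$ is not simply connected.*

*Proof.* Put $h=p+q$ and $\Lambda=(-\infty,0]\times\{0\}\subset R^2$. For even $k$, let $\omega_k=\alpha_k$ and
$$\varphi_k(t,p,q)=\big(q-(1-\theta p)s_k,\ t-(1-\theta p)t_k\big).$$
For odd $k$, let $\omega_k=\sigma\circ\alpha_k$, and let $\varphi_k$ be the displayed map composed with $\sigma$. Define
$$S_k=\{x\in Q:h(x)\le1/2,\ \varphi_k(x)\in\Lambda\}.$$
Let $A$ and $B$ be the closures of the unions of the $S_k$ over even and odd $k$, respectively. We need three facts.

(i) The map $\varphi_k$ has no zero in $Q\cap\{h\le1/2\}$. Indeed, such a zero would lie on $L_k^\theta$ or $\sigma L_k^\theta$.

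(ii) The $S_k$ are pairwise disjoint, and $A\cap B$ contains no point with $h=1/2$. Indeed, on $S_k$ we have $t/(1-\theta p)=t_k$ and $q\le1/25$ if $k$ is even, and $t/(1-\theta q)=-t_k$ and $p\le1/25$ if $k$ is odd.

(iii) The loop $\varphi_k\circ\omega_k$ has winding number $\pm1$ about $0$, and $\varphi_k\circ\omega_j$ avoids $\Lambda$ for $j\ne k$. To see the latter, let $k$ be even; the odd case is symmetric. If $j$ is odd, then $t\le0$ on $\omega_j$. If $j$ is even, then $\omega_j$ can meet the plane $t=t_k$ only at $(t_k,0,t_k)$, and $t_k>s_k$.

Let $\mathbb D$ be the closed unit disk. Define $\omega:\partial\mathbb D\to Q$ by running through $\omega_1,\omega_2,\dots$ on consecutive arcs $I_1,I_2,\dots$ that accumulate at the initial point of $I_1$. The loops shrink to the origin, so $\omega$ is continuous. By (iii), $\varphi_k\circ\omega$ has winding number $\pm1$ for each $k$.

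Suppose that $\omega$ has a continuous extension $F:\mathbb D\to Q$. Put $K_k=F^{-1}(S_k)$ and $H=\{h\circ F=1/2\}$. We claim that the compact set $K_k$ contains a continuum $C_k$ meeting both $\partial\mathbb D$ and $H$.

Otherwise, by the cut wire theorem [16, Theorem 5.2], $K_k$ is a disjoint union of compact sets $K'\supset K_k\cap\partial\mathbb D$ and $K''\supset K_k\cap H$. The relatively open set $U=\{h\circ F<1/2\}\setminus K''$ contains $K'\cup\partial\mathbb D$. Choose a continuous $\chi:\mathbb D\to[0,1]$ that equals $1$ on $K'\cup\partial\mathbb D$ and $0$ outside $U$, and put
$$\xi=\chi\cdot(\varphi_k\circ F)+(1-\chi)\cdot(1,0).$$
At a zero of $\xi$ we have $\chi>0$ and $\varphi_k\circ F\in\Lambda$, so the point lies in $U\cap K_k=K'$. There $\chi=1$, and so $\varphi_k\circ F=0$, contrary to (i). Thus $\xi$ is an extension of $\varphi_k\circ\omega$ without zeros. This contradicts the winding number and proves the claim.

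By (iii), $C_k$ meets $\partial\mathbb D$ only in the interior of $I_k$. Choose $c_k\in C_k\cap H$, and let $c^A$ and $c^B$ be cluster points of the $c_k$ along even and odd $k$, respectively. By (ii), $F(c^A)\in A\setminus B$ and $F(c^B)\in B\setminus A$. So $c^A$ and $c^B$ have disjoint convex neighborhoods $V^A$ and $V^B$ in $\mathbb D$ with
$$F(V^A)\cap B=\emptyset,\qquad F(V^B)\cap A=\emptyset.$$
Choose $k_1<k_2<k_3<k_4$ such that $k_1,k_3$ are even with $c_{k_1},c_{k_3}\in V^A$, and $k_2,k_4$ are odd with $c_{k_2},c_{k_4}\in V^B$. Then
$$C_{k_1}\cup[c_{k_1},c_{k_3}]\cup C_{k_3}\qquad\text{and}\qquad C_{k_2}\cup[c_{k_2},c_{k_4}]\cup C_{k_4}$$
are disjoint continua in $\mathbb D$ that join two interlacing pairs of boundary points. This is impossible by the Jordan curve theorem. ∎

Suppose now that the norm is not strictly convex. Take a line containing a nondegenerate segment of the unit sphere, and let $[u_1,u_2]$ be its whole intersection with the unit ball. A supporting hyperplane gives $v^0$ with
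$$\|v^0\|_*=\langle v^0,u_1\rangle=\langle v^0,u_2\rangle=1.$$
In particular, $u_1$ and $u_2$ are linearly independent unit vectors.

LEMMA 5.2. *For all $\beta\in(0,1)$ and $\bar b>0$, there is $v$ with $\|v\|_*\le1$ such that $a=1-\langle v,u_1\rangle$ and $b=1-\langle v,u_2\rangle$ satisfy*
$$0<b\le\bar b,\qquad0\le a\le\beta b.$$
*The same holds with $u_1$ and $u_2$ exchanged.*

*Proof.* Let $u=u_1-\beta u_2$. The point $u/(1-\beta)$ lies on the chosen line but outside $[u_1,u_2]$, so $\|u\|>1-\beta$. Choose $v$ with $\|v\|_*=1$ and $\langle v,u\rangle=\|u\|$. Then $a\ge0$ and $1-a-\beta(1-b)>1-\beta$, that is, $a<\beta b$. Moving $v$ toward $v^0$ along a segment multiplies $a$ and $b$ by an arbitrarily small positive factor. ∎

THEOREM 5.1. *Let $n\ge3$, and suppose that the norm is not strictly convex. Then there are two Lipschitz convex objectives on a three-dimensional parallelepiped $D$ for which $QWE_1$ is compact and not simply connected.*

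*Proof.* Take $u_1,u_2$ as above and any $u_0$ independent of them. Let
$$D=\{(t,p,q):|t|\le1,\ 0\le p,q\le1\}.$$
Let $a_k,b_k$ be given by Lemma 5.2 with $\beta=\beta_k=s_k/8$ and $\bar b=t_k^2/32$. Define the affine functions
$$T_k=t^2-(t-t_k)^2,$$
$$M_k=T_k+\tfrac12b_k\big(q-\tfrac12s_k-\beta_kp\big),\qquad R_k=T_k+a_kp+b_k(q-s_k).$$
On $D$, both $M_k$ and $R_k$ are at most $T_k+2b_k$. Hence
$$\max\{M_k,R_k\}\le t^2\quad\text{if }|t-t_k|\ge t_k/4.\tag{8}$$
Define $M_k'$ and $R_k'$ in the same way, with $(t,p,q)$ replaced by $(-t,q,p)$ and with the numbers given by the second part of Lemma 5.2. Put
$$G=\sup_k\max\{t^2,M_k,R_k,M_k',R_k'\}.$$
This function is convex and Lipschitz on $D$. The strips $|t\mp t_k|<t_k/4$ are pairwise disjoint, so the supremum is attained at each point. With $C=2+\|u_0\|$, let
$$f_1=G-p-q+Ct,\qquad f_2=G-p-q-Ct\qquad\text{on }D.$$

We first show that $x\in QWE_1$ whenever $G(x)$ is attained by $t^2$, by some $R_k$, or by some $R_k'$. In each case, $x$ minimizes $G-ct-ap-bq$ on $D$, where $|c|\le2$ and
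$$\langle v,u_1\rangle=1-a,\qquad\langle v,u_2\rangle=1-b$$
for some $v$ with $\|v\|_*\le1$. (For $t^2$, take $a=b=0$ and $v=v^0$.) Since $|c+\langle v,u_0\rangle|\le C$, there is $\lambda\in\Delta$ with $(\lambda_1-\lambda_2)C+\langle v,u_0\rangle=-c$. Then $g_{\lambda,-v}=G-ct-ap-bq$ on $D$, and Lemma 2.1 gives $x\in QWE_1$.

Now let $x=(t,0,q)\in\Gamma$. As $t\ge0$, we have $M_k'\le t^2$ at $x$. As $x\notin N_k$, one of the following holds:

- $|t-t_k|\ge t_k/4$, and then $M_k\le t^2$ by (8);
- $q\le s_k/2$, and then $M_k\le T_k\le t^2$;
- $q\ge3s_k/2$, and then $R_k-M_k=b_k(q/2-3s_k/4)\ge0$.

By the preceding paragraph, $\Gamma\subset QWE_1$.

Finally, at the points $(t_k,p,s_k)$ with $0\le p\le1$,
$$M_k-t^2\ge\tfrac3{16}b_ks_k>\tfrac18b_ks_k\ge R_k-t^2.$$
So $G=M_k$ at these points. For $x=(t_k,p,s_k)\in L_k^0$ and $y=(t_k,1,s_k)$, it follows that
$$f_i(x)-f_i(y)=(1-p)\big(1+\tfrac12b_k\beta_k\big)>\|x-y\|,\qquad i=1,2.$$
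Hence $QWE_1$ misses $L_k^0$.

The same arguments apply to $\sigma\Gamma$ and $\sigma L_k^0$. The conclusion follows from Lemma 5.1 with $\theta=0$ and Lemma 2.1(iii). ∎

*Remark 5.1.* For the $\ell^1$-norm on $R^3$, one objective is enough. Let $u_0/2,u_1,u_2$ be the coordinate vectors. Then $\langle v,u_0\rangle$ can be given any value in $[-2,2]$ without leaving the dual unit ball, and the proof applies to the single function $G-p-q$.

The second construction uses the discontinuous convex function of [18, Example 2.38]. Huang and Yang cite this example to distinguish their setting from that of [7].

THEOREM 5.2. *Let $n\ge3$, and let the norm be strictly convex. Then there are two bounded l.s.c. convex objectives on a three-dimensional compact convex set $D$ for which $QWE_1$ is compact and not simply connected.*

*Proof.* Take any linearly independent $u_0,u_1,u_2$, and write $t^\pm=\max\{\pm t,0\}$. The set
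$$D=\{(t,p,q):p+q\le1,\ (t^+)^2\le q,\ (t^-)^2\le p\}$$
is compact, convex, and invariant under $\sigma$. It contains $\Gamma$, $u_1=(0,1,0)$, and $u_2=(0,0,1)$. On $D$, define
$$J(t,p,q)=\sup_{\gamma\ge0}\,(2\gamma t-\gamma^2q).$$
This function is l.s.c. and convex, with values in $[0,1]$. It equals $t^2/q$ if $t>0$, and $0$ if $t\le0$.

Let $\Sigma_1$ be the compact set of unit vectors $(y-u_1)/\|y-u_1\|$ with $y\in\Gamma$. Let $\mu_1$ be the gauge of the convex hull of $\Sigma_1\cup\{u:\|u\|\le1/2\}$. Then $\mu_1$ is sublinear and $\|\cdot\|\le\mu_1\le2\|\cdot\|$. Every unit vector is an extreme point of the unit ball, so for $u\ne0$,
$$\mu_1(u)=\|u\|\iff u/\|u\|\in\Sigma_1.\tag{9}$$
Define $\mu_2$ in the same way from $\sigma\Gamma$ and $u_2$. Fix $M>24\max_{x,y\in D}\|x-y\|$, and put
$$f_1(x)=\mu_1(x-u_1)+MJ(\sigma x),\qquad f_2(x)=\mu_2(x-u_2)+MJ(x)\qquad(x\in D).$$

If $y\in\Gamma$, then $J(\sigma y)=0$, and $f_1(y)=\|y-u_1\|$ by (9). For every $x\in D$,
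$$f_1(x)\ge\|x-u_1\|\ge f_1(y)-\|x-y\|.$$
Hence $\Gamma\subset QWE_1$.

Let $x\in L_k^1$. Then $x=u_1+(1-p)(w_k-u_1)$, where $w_k=(t_k,0,s_k)\in D\setminus\Gamma$ and $0\le p\le1/2$. The ray from $u_1$ through $x$ meets the plane $p=0$ only at $w_k$, so it misses $\Gamma$. By (9),
$$f_1(x)-f_1(u_1)=\mu_1(x-u_1)>\|x-u_1\|.$$
Furthermore, $J(u_1)=0$ and $J(x)=(1-p)/4\ge1/8$, so
$$f_2(x)-f_2(u_1)\ge M/8-2\|x-u_1\|>\|x-u_1\|.$$
Thus $u_1$ 1-dominates $x$, and $QWE_1$ misses $L_k^1$.

The same arguments, with the indices $1$ and $2$ exchanged, apply to $\sigma\Gamma$ and $\sigma L_k^1$. The conclusion follows from Lemma 5.1 with $\theta=1$ and Lemma 2.1(iii). ∎

THEOREM 5.3. *Fix $n\ge3$, $l\ge2$, $\epsilon>0$, and a norm on $R^n$. The following statements are equivalent:*

(i) *the norm is strictly convex;*

(ii) *$QWE_\epsilon$ is contractible for every $f$ that satisfies* (H)*, is bounded below, and is continuous relative to $D$;*

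(iii) *$QWE_\epsilon$ is simply connected for every such $f$.*

*If continuity is omitted, then* (iii) *fails for every norm, even with $D$ compact.*

*Proof.* By Corollary 4.1, (i) implies (ii), and clearly (ii) implies (iii). In Theorems 5.1 and 5.2, multiplying $f$ by $\epsilon$ turns $QWE_1$ into $QWE_\epsilon$, and repeating an objective does not change this set. So Theorem 5.1 shows that (iii) implies (i), and the two theorems together give the last assertion. ∎

*Remark 5.2.* By Proposition 3.1, three variables are the fewest possible in Theorems 5.1 and 5.2. By Corollary 4.1(iii), two objectives are the fewest possible in Theorem 5.2. By Theorem 3.2, the loops constructed in both theorems can be contracted in $QWE_\epsilon$ for every $\epsilon>1$.

## 6. CONCLUSIONS

For l.s.c. convex objectives with a common domain and $\epsilon>\epsilon_0$, the set of ε-quasi-weakly efficient solutions was shown to be arcwise connected. It is contractible when the norm is strictly convex and the objectives are continuous relative to their domain. With at least three variables and two objectives, dropping either condition can destroy even simple connectedness. Each of our examples establishes this at one prescribed value of $\epsilon$. We leave open how large the set of such values can be for a single problem.
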